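# Empirical Entropic Optimal Transport: Beyond Independent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every bounded measurable cost, the empirical entropic optimal transport cost and plan are asymptotically linear when the two i.i.d. samples are independent of each other. We determine how much of this independence is needed. For samples with sizes of order $n$, linearity persists as long as their mutual information is $O(n)$, and consistency as long as it is $O(n^2)$. Both thresholds are exact. If the dependence is unrestricted, the geometry of the cost decides. For the cost $\|x-y\|_p^p$ on an infinite-dimensional $L^p$ space, linearity holds under all couplings of the samples if and only if $p\le4$. For a general cost, the worst-case error converges to the largest gap at which the cost shatters arbitrarily large sets.

## 1. Introduction

Let $\Omega$ be a Polish space and $c:\Omega\times\Omega\to\mathbb R$ a bounded Borel cost. Entropic optimal transport compares two probability measures $P,Q$ on $\Omega$ through

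$$
S(P,Q)=\min_{\pi\in\Pi(P,Q)}\int c\,d\pi+\mathrm{KL}(\pi\mid P\otimes Q),
$$

where $\Pi(P,Q)$ is the set of couplings and the regularization parameter has been absorbed into $c$. The minimizer $\pi$ is the entropic plan. The problem owes its popularity to Sinkhorn's algorithm (Cuturi, 2013) and to its dimension-free statistical rates (Rigollet and Stromme, 2025).

In practice, $P$ and $Q$ are replaced by the empirical measures $P_n,Q_m$ of samples $\mathbf X\sim P^{\otimes n}$ and $\mathbf Y\sim Q^{\otimes m}$. González-Sanz and Hundrieser (2023) studied three quantities $T(P,Q)$: the cost $S(P,Q)$, the integral $\int\eta\,d\pi$ of a bounded function, and its conditional expectation given the first coordinate. For each they found functions $u,v$ such that

$$
T(P_n,Q_m)-T(P,Q)=\int u\,d(P_n-P)+\int v\,d(Q_m-Q)+o_p(n^{-1/2}) \tag{1}
$$

as $n,m\to\infty$ with $m/(n+m)\to\lambda\in(0,1)$. Gaussian limits follow, without any smoothness of $c$.

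For smooth costs, (1) does not require $\mathbf X$ to be independent of $\mathbf Y$, because a Donsker theorem controls each empirical measure separately. The proof for measurable costs replaces Donsker classes by two-sample $U$-statistics, and it uses independence throughout. Yet samples are dependent in matched designs, in simulations with common random numbers, and when they are the rows and the columns of one array. This suggests the following question.

*Suppose that each sample is i.i.d., but that the two depend on one another. How much dependence does (1) tolerate, and for which costs does it tolerate all of it?*

We allow any joint law of $(\mathbf X,\mathbf Y)$ with the given marginals, and this law may change with $n,m$. We call it a *coupling of the samples* and write

$$
I=\mathrm{KL}\big(\mathrm{Law}(\mathbf X,\mathbf Y)\mid P^{\otimes n}\otimes Q^{\otimes m}\big)
$$

for the mutual information.

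One combinatorial notion is needed. A function class $\mathcal F$ *shatters* a finite set at the levels $(t,t+w)$ if, for every subset, some member of $\mathcal F$ is at least $t+w$ on that subset and at most $t$ on the remaining points. The *width* $\operatorname{wid}(\mathcal F)$ is the supremum of all $w>0$ such that, for some $t$, arbitrarily large sets are shattered at $(t,t+w)$. It is zero if there is no such $w$. We put $\operatorname{wid}(c)=\operatorname{wid}\{c(x,\cdot):x\in\Omega\}$.

**Theorem 1.1.** *Let $n,m\to\infty$ with $m/(n+m)\to\lambda\in(0,1)$.*

1. *For every bounded Borel cost, all three quantities satisfy (1) if $I=O(n)$, and they are consistent if $I=O(n^2)$. Given any sequence with $I_n/n\to\infty$, respectively $I_n/n^2\to\infty$, the corresponding conclusion fails for some fixed $c,P,Q$ and couplings with $I\le I_n$.*
2. *Let $c(x,y)=\|x-y\|_p^p$ on a separable infinite-dimensional $L^p$ space, $1\le p<\infty$. The entropic cost satisfies (1) for all boundedly supported $P,Q$ and all couplings of the samples if and only if $p\le4$.*
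3. *For every bounded Borel cost,*
$$
\lim_{n\to\infty}\ \sup_{P,\,Q,\,\text{couplings}}\mathbb E\,|S(P_n,Q_n)-S(P,Q)|=\operatorname{wid}(c).
$$

Thus the samples may share a bounded amount of information per observation without affecting (1), and a bounded amount per entry of the cost matrix without affecting consistency.

The width vanishes exactly when the functions $c(x,\cdot)$ form a uniform Glivenko–Cantelli class (Alon et al., 1997). By the third assertion, a condition from empirical process theory becomes necessary again once the dependence is unrestricted. The second assertion shows that this condition does not suffice for (1).

The proofs begin with a deterministic expansion. It reduces the remainder in (1) to the row, column and overall averages of centered kernels. We bound these by an entropy inequality, or by factorizing the kernels through Banach spaces. All lower bounds come from one coupling, in which $\mathbf X$ holds rows and $\mathbf Y$ holds columns of a random sign matrix.

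### 1.1. Summary of applications

Section 4 describes the possible weak limits and gives confidence intervals that require no knowledge of the coupling. It also treats matched pairs, and shows that Hölder costs in finite dimension tolerate every coupling. The failures above therefore concern rough costs and infinite-dimensional data, which are the settings that motivate a theory for measurable costs.

### 1.2. Related works

Limit laws for smooth costs were obtained by Mena and Niles-Weed (2019), del Barrio et al. (2023), González-Sanz, Loubes and Niles-Weed (2022), and Goldfeld et al. (2022a,b). Goldfeld et al. (2022a) allow dependent data, and Liu, Pal and Harchaoui (2022) handle paired observations in an independence test. Both use the complexity of a class of potentials. Arenas-Velilla, Munk and Rodríguez (2026) prove functional limits for continuous costs under Donsker assumptions. They note that their method extends to dependent observations whose joint empirical process converges.

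For costs that are only bounded, the closest works are Rigollet and Stromme (2025) and González-Sanz and Hundrieser (2023). Both assume independent samples, as do the uniform bounds of Belomestny (2026) and the minimax bounds of Leung, Okada and Wong (2026). We know of no earlier result that locates the dependence at which (1) breaks down.

Several of our tools are borrowed. Strong concavity in the empirical $L^2$ norm comes from Rigollet and Stromme (2025), and the kernel $\zeta$ below appears in Harchaoui, Liu and Pal (2024). Bounding the effect of dependence by mutual information goes back to Russo and Zou (2016) and Xu and Raginsky (2017). Their bounds have order $\sqrt{I/n}$, which would give the parametric rate only for $I=O(1)$. We obtain $\sqrt I/n$ by using the product structure of both marginals, with arguments related to Bolley and Villani (2005) and Bu, Zou and Veeravalli (2020). The Fourier factorization in Lemma 3.6 is a familiar device for Schur multipliers; see Potapov and Sukochev (2011).

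### 1.3. Notation

All functions are Borel measurable, and $(u\oplus v)(x,y)=u(x)+v(y)$. The letter $K$ denotes a constant that may change from line to line. Unless stated otherwise, it depends only on $\|c\|_\infty$ and $\|\eta\|_\infty$. For a kernel $h$ on $\Omega^2$, $\|h\|_2$ is its norm in $L^2(P\otimes Q)$. The kernel is *centered* if $\int h(x,\cdot)\,dQ=\int h(\cdot,y)\,dP=0$ for all $x,y$. Asymptotic statements refer to the regime of Theorem 1.1.

## 2. Preliminaries

We use the following facts from duality theory (Nutz, 2021, Section 4). First,

$$
S(P,Q)=\sup_{f,g\text{ bounded}}\ \int f\,dP+\int g\,dQ-\int e^{f\oplus g-c}\,d(P\otimes Q)+1. \tag{2}
$$

A pair $(f,g)$ is optimal if and only if $\xi=e^{f\oplus g-c}$ satisfies

$$
\int\xi(x,\cdot)\,dQ=\int\xi(\cdot,y)\,dP=1 \tag{3}
$$

almost everywhere. In that case $d\pi=\xi\,d(P\otimes Q)$. We extend $f,g$ so that (3) holds everywhere. Their oscillations are then at most $2\|c\|_\infty$, so $|\log\xi|\le4\|c\|_\infty$. We choose the additive constant so that $\|f\|_\infty,\|g\|_\infty\le K$.

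**Lemma 2.1.** *For bounded $\eta$ there are functions $u_\eta,v_\eta$, bounded by $K$, such that $\zeta=(\eta-u_\eta\oplus v_\eta)\xi$ is centered.*

Let $P',Q'$ be any other pair of probability measures, with plan $\pi'$ and density $\xi'$. Put

$$
L_\eta=\int u_\eta\,d(P'-P)+\int v_\eta\,d(Q'-Q).
$$

For fixed $x$, let $\theta=\int\eta(x,\cdot)\xi(x,\cdot)\,dQ$ be the conditional expectation, and let $\theta'$ be its counterpart for $(P',Q')$. Define two auxiliary test functions by

$$
r(\tilde x,y)=\frac{\xi(x,y)}{\xi(\tilde x,y)},\qquad \eta^x(\tilde x,y)=(\eta(x,y)-\theta)\,r(\tilde x,y).
$$

The three remainders are

$$
\begin{aligned}
R_S&=S(P',Q')-S(P,Q)-\int f\,d(P'-P)-\int g\,d(Q'-Q),\\
R_\eta&=\int\eta\,d(\pi'-\pi)-L_\eta,\\
R_{\eta,x}&=\theta'-\theta-L_{\eta^x}.
\end{aligned}
$$

The linear terms are those of González-Sanz and Hundrieser (2023, Theorems 3.3, 3.5 and 3.7). The last of these theorems displays $u_{\eta^x}$ with the opposite sign, which does not affect the limit for independent samples.

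For a bounded kernel $h$, set

$$
\begin{aligned}
B(h)&=\int h\,d\big((P'-P)\otimes(Q'-Q)\big),\\
N(h)^2&=\int\Big(\int h(x,\cdot)\,d(Q'-Q)\Big)^2dP'(x)+\int\Big(\int h(\cdot,y)\,d(P'-P)\Big)^2dQ'(y).
\end{aligned}
$$

Both $|B|$ and $N$ are seminorms that vanish on constants. For centered $h$, the differences may be replaced by $P'$ and $Q'$.

**Proposition 2.2.** *Let $\psi=\log(\xi'/\xi)$. Then $\|\psi\|_{L^2(P'\otimes Q')}\le KN(\xi)$ and $R_S=\int\psi\,d(P'\otimes Q')$. Moreover,*

$$
\begin{gathered}
0\le R_S+B(\xi)\le KN(\xi)^2,\\
|R_\eta-B(\zeta)|\le K\big(N(\xi)^2+N(\zeta)^2\big),\\
|R_{\eta,x}|\le K\big(|R_{\eta^x}|+|R_r|+L_{\eta^x}^2+L_r^2\big).
\end{gathered}
$$

Both results are proved in Appendix A. From now on $(P',Q')=(P_n,Q_m)$ unless stated otherwise. Under every coupling, $\mathbb EL_\eta^2\le K(1/n+1/m)$. Bounds on $R_{\eta,x}$ therefore follow from bounds on $R_{\eta^x}$ and $R_r$.

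## 3. Weak Limits under Dependence

In this section $R$ denotes any of the three remainders. The upper bounds are proved in Section 3.4 and the lower bounds in Section 5.

### 3.1. Samples with limited mutual information

**Theorem 3.1.** *For all $n,m$ and every coupling of the samples,*

$$
\mathbb E|R|\le K\left(\frac1n+\frac1m+\sqrt{\frac I{nm}}\right).
$$

*For fixed $c,\eta,x,P,Q$, moreover, $\mathbb E|R|=o(n^{-1/2})$ if $I=O(n)$, and $\mathbb E|R|\to0$ if $I=O(n^2)$.*

The last two assertions do not follow from the displayed bound. They make the thresholds exact, in view of the following converse.

**Theorem 3.2.** *Let $m=n$.*

1. *If $I_n/n\to\infty$, there are a compact metric space with distance $c$, measures $P,Q$, and couplings with $I\le I_n$ for large $n$, such that*
$$
\sqrt n\,\big(S(P_n,Q_n)-S(P,Q)\big)\to\infty,\qquad \sqrt n\int e^c\,d(\pi'-\pi)\to\infty
$$
*in probability.*
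2. *If $I_n/n^2\to\infty$, there are a $\{0,1\}$-valued cost, measures $P,Q$, and couplings with $I\le I_n$ for large $n$, such that $S(P,Q)\le1/2$ and $\mathbb P(S(P_n,Q_n)=1)\to1$.*

### 3.2. Arbitrary couplings in $L^p$

Let $\Omega$ be a closed ball about the origin in a separable space $L^p(\mu)$, with $\mu$ σ-finite, and let $c(x,y)=\|x-y\|_p^p$. Let $\mathcal C$ be the algebra of finite sums of kernels

$$
b_1(x)\,b_2(y)\,\Theta(c(x,y)),
$$

where $b_1,b_2$ are bounded and $\Theta$ is a real entire function. It contains $\eta=c$, which gives the Sinkhorn cost.

**Theorem 3.3.** *Let $q=\max(p,2)$. In the case $R=R_\eta$, assume that $\eta\in\mathcal C$. Constants may depend on $p$, the radius and $\eta$.*

1. *For all $P,Q$ and all couplings, $\mathbb E|R|\le K\min(n,m)^{-2/q}$. If $p>2$ and $P,Q$ are fixed, then $\mathbb E|R|=o(n^{-2/p})$.*
2. *Let $p>2$ and $m=n$, and let $\Omega$ be the unit ball of $\ell_p$. For each $n$, some $P,Q$ and some coupling give $\mathbb ER_S\ge n^{-2/p}/K$. There are also fixed, compactly supported $P,Q$ and couplings for which, with probability tending to one,*
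$$
S(P_n,Q_n)-S(P,Q)\ge\frac{n^{-2/p}}{K\log^4n}.
$$

Every infinite-dimensional $L^p$ space contains $\ell_p$ isometrically, so this gives Theorem 1.1(2). At $p=4$, the expansion (1) holds for each pair $P,Q$, but its $L^1$ remainder is not uniformly $o(n^{-1/2})$. We do not determine the threshold for the cost $\|x-y\|_p$.

### 3.3. Arbitrary couplings and general costs

Let $\mathcal E_n(c)$ be the supremum in Theorem 1.1(3).

**Theorem 3.4.** *For every bounded Borel cost, $\mathcal E_n(c)\ge\operatorname{wid}(c)$ for all $n$, and $\mathcal E_n(c)\to\operatorname{wid}(c)$.*

For example, the uniform distance on the unit ball of the sequence space $c_0$ has width at least one. Indeed, finite sign vectors shatter the coordinate vectors at the levels $(1,2)$.

### 3.4. Proofs for the upper bounds

Each upper bound rests on one lemma. The three lemmas are proved in Appendix B.

**Lemma 3.5.** *There is an increasing function $\kappa:(0,\infty)\to(0,\infty)$ such that, for every centered $h$ with $\|h\|_\infty\le1$, every coupling and every $t>0$,*

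$$
\mathbb EN(h)^2\le\frac2n+\frac2m+\frac{8I}{nm}, \tag{4}
$$

$$
\sqrt n\,\mathbb E|B(h)|\le\frac{I+1}{tm}+t\kappa(t)\|h\|_2, \tag{5}
$$

$$
\mathbb E\int|h|\,d(P_n\otimes Q_m)\le\frac I{tnm}+\frac{e^t}t\|h\|_2. \tag{6}
$$

*Proof of Theorem 3.1.* The kernels $\xi-1$ and $\zeta$ are centered and bounded by $K$. By Proposition 2.2, it suffices to bound $\mathbb E|B(h)|+\mathbb EN(h)^2$ for $h$ as in Lemma 3.5.

For the uniform bound we may assume $I\le nm$, since $R$ is bounded, and $n\le m$ by symmetry. Then (4) has the required order. If $I+1\le m$, take $t=\sqrt{(I+1)/m}$ in (5). Otherwise use $|B(h)|\le N(h)$ and (4). In both cases,

$$
\mathbb E|B(h)|\le K\sqrt{\frac{I+1}{nm}},
$$

which proves the first assertion.

Now fix $h$. Take increasing finite partitions that generate the Borel sets of $\Omega$. Let $h_k$ be the $P\otimes Q$-average of $h$ on each rectangle of the $k$th partition, with value zero on null rectangles. Then $h_k$ is centered, $|h_k|\le1$, and $\|h-h_k\|_2\to0$ by martingale convergence.

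The variable $B(h_k)$ is a finite linear combination of products $(P_n-P)(A)\,(Q_m-Q)(A')$. By Cauchy–Schwarz, $\mathbb E|B(h_k)|=O(1/n)$ under every coupling. Likewise $\mathbb EN(h_k)^2=O(1/n)$.

If $I\le Cm$, apply (5) to $\tilde h=(h-h_k)/2$ to get

$$
\limsup\sqrt n\,\mathbb E|B(h)|\le 2C/t+t\kappa(t)\|h-h_k\|_2.
$$

Let $k\to\infty$ and then $t\to\infty$. Since $\mathbb EN(h)^2=O(1/n)$ by (4), we obtain $\mathbb E|R|=o(n^{-1/2})$.

If $I\le Cnm$, use

$$
|B(\tilde h)|+N(\tilde h)^2\le3\int|\tilde h|\,d(P_n\otimes Q_m),
$$

apply (6), and take the same limits. ∎

Write $q'=q/(q-1)$.

**Lemma 3.6.** *In the setting of Section 3.2, there are a σ-finite measure $\nu$ and bounded continuous maps $\Phi:\Omega\to L^{q'}(\nu)$ and $\Psi:\Omega\to L^q(\nu)$ such that*

$$
c(x,y)=\|x\|_p^p+\|y\|_p^p+\langle\Phi(x),\Psi(y)\rangle+\langle\Psi(x),\Phi(y)\rangle.
$$

*Proof of Theorem 3.3(1).* Assume $n\le m$ by symmetry of the bounds to be proved for $B$ and $N$. Consider first a monomial

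$$
h(x,y)=b_1(x)b_2(y)\,\langle\Phi(x),\Psi(y)\rangle^k\,\langle\Psi(x),\Phi(y)\rangle^l.
$$

It equals $\langle F(x),G(y)\rangle$, where

$$
\begin{aligned}
F&=b_1\,\Phi^{\otimes k}\otimes\Psi^{\otimes l}&&\text{takes values in }L^{q'}\big(\nu^{\otimes k};L^q(\nu^{\otimes l})\big),\\
G&=b_2\,\Psi^{\otimes k}\otimes\Phi^{\otimes l}&&\text{takes values in }L^{q}\big(\nu^{\otimes k};L^{q'}(\nu^{\otimes l})\big).
\end{aligned}
$$

Both spaces have Rademacher type $q'$, with a constant depending only on $q$ (Diestel, Jarchow and Tonge, 1995, Chapter 11). That is, for independent uniform signs $\varepsilon_i$,

$$
\mathbb E\Big\|\sum_i\varepsilon_iz_i\Big\|^2\le T_q^2\Big(\sum_i\|z_i\|^{q'}\Big)^{2/q'}.
$$

Put $\Delta_F=\int F\,d(P_n-P)$ and $\Delta_G=\int G\,d(Q_m-Q)$. Symmetrization and Jensen's inequality give

$$
(\mathbb E\|\Delta_F\|^2)^{1/2}\le2T_q\,n^{-1/q}\Big(\int\|F\|^2dP\Big)^{1/2}, \tag{7}
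$$

and similarly for $\Delta_G$. Each of these estimates involves only one sample. By Hölder's inequality,

$$
|B(h)|\le\|\Delta_F\|\,\|\Delta_G\|,\qquad N(h)\le\sup\|F\|\,\|\Delta_G\|+\sup\|G\|\,\|\Delta_F\|.
$$

Hence, under every coupling,

$$
n^{2/q}\,\mathbb E|B(h)|+n^{1/q}\big(\mathbb EN(h)^2\big)^{1/2}\le K^{1+k+l}\|b_1\|_\infty\|b_2\|_\infty. \tag{8}
$$

By Lemma 3.6, $c^j$ is a sum of $4^j$ such monomials. The Taylor coefficients of an entire function decay faster than any geometric sequence. We can therefore sum (8), and its left side is bounded for every $h\in\mathcal C$.

The kernels $\xi$, $r$, $\eta^x$ and the associated kernels $\zeta$ all lie in $\mathcal C$. Their entire functions do not depend on $P,Q$, and their factors $b_1,b_2$ are bounded by $K$. Proposition 2.2 now gives the uniform bound.

Let $q>2$ and fix $P,Q$. We use the approximation argument behind the Marcinkiewicz–Zygmund law in Banach spaces (de Acosta, 1981). For a simple function $F$, the left side of (7) is $O(n^{-1/2})$. Approximating a general $F$ in mean square and applying (7) to the difference shows that it is $o(n^{-1/q})$. The same holds for $G$. Thus the left side of (8) tends to zero for each monomial, and by dominated convergence for each $h\in\mathcal C$. ∎

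The last lemma is a direct consequence of a theorem of Alon et al. (2021), and we claim no novelty for it.

**Lemma 3.7.** *Let $\mathcal F$ be uniformly bounded, let $w>\operatorname{wid}(\mathcal F)$, and let $\Theta$ be continuous and increasing. For independent uniform signs $\varepsilon_j$,*

$$
\limsup_{d\to\infty}\ \sup_{y_1,\dots,y_d}\ \mathbb E\sup_{F\in\mathcal F}\frac1d\Big(\sum_{\varepsilon_j=1}\Theta(F(y_j)-w)-\sum_{\varepsilon_j=-1}\Theta(F(y_j))\Big)\le0.
$$

*Proof of the upper bound in Theorem 3.4.* Let $\mathcal G$ consist of the functions $\log\int e^{-c(x,\cdot)}d\mu(x)$, where $\mu$ ranges over the probability measures on $\Omega$. This class has a Borel parametrization by a Polish space, so the suprema below are universally measurable.

The second potential of any pair of measures belongs to $-\mathcal G$, up to a constant. Inserting the potentials of $(P_n,Q_n)$ into (2) for $(P_n,Q)$, and conversely, gives

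$$
|S(P_n,Q_n)-S(P_n,Q)|\le\sup_{G\in\mathcal G}\Big|\int G\,d(Q_n-Q)\Big|. \tag{9}
$$

For $(P',Q')=(P_n,Q)$ we have $B(\xi)=0$ and $\mathbb EN(\xi)^2\le K/n$. Proposition 2.2 thus gives $\mathbb E|S(P_n,Q)-S(P,Q)|\le Kn^{-1/2}$. It remains to bound (9).

We claim that $\operatorname{wid}(\mathcal G)\le\operatorname{wid}(c)$. Let $\operatorname{wid}(c)<w<w'$, and suppose that $\mathcal G$ shatters $y_1,\dots,y_d$ at $(t,t+w')$. Fix a sign vector with $d_+$ positive and $d_-$ negative entries. Averaging over the measure $\mu$ that realizes it gives

$$
\sup_x\Big(\sum_{\varepsilon_j=1}e^{-c(x,y_j)-w}-\sum_{\varepsilon_j=-1}e^{-c(x,y_j)}\Big)\ge e^t\big(d_+e^{w'-w}-d_-\big).
$$

The right side has mean $d\,e^t(e^{w'-w}-1)/2$. For large $d$ this contradicts Lemma 3.7, applied with $\Theta=\exp$ to the class $\{-c(x,\cdot)\}$, whose width is $\operatorname{wid}(c)$. This proves the claim.

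Now apply Lemma 3.7 to $\mathcal G$, with $\Theta$ the identity and $2n$ independent points from $Q$. Given the signs, the positive and negative points form two independent samples. Their sizes differ from $n$ by $O(\sqrt n)$ on average. Adjusting both sizes to $n$ and averaging over the second sample by Jensen's inequality, we get

$$
\mathbb E\sup_{G\in\mathcal G}\int G\,d(Q_n-Q)\le w+o(1),
$$

uniformly in $Q$. The same holds for $-\mathcal G$. Both suprema have variance $O(1/n)$ by bounded differences, so their maximum also has mean at most $w+o(1)$. Let $w\downarrow\operatorname{wid}(c)$. ∎

## 4. Applications

### 4.1. Limit laws and confidence intervals

For $u,v$ as in (1), let $\sigma_u^2=\operatorname{Var}_Pu$ and $\sigma_v^2=\operatorname{Var}_Qv$. For the entropic cost, $(u,v)=(f,g)$. Let $\hat\sigma_f,\hat\sigma_g$ be the standard deviations of the empirical potentials under $P_n,Q_m$, and let $z_\alpha$ be the standard normal $\alpha$-quantile.

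**Corollary 4.1.** *Assume that $I=O(n)$, or that Theorem 3.3(1) applies with $p\le4$. Then $\sqrt{nm/(n+m)}\,\big(T(P_n,Q_m)-T(P,Q)\big)$ is tight. Each of its weak limit points has the form*

$$
\sqrt\lambda\,\sigma_uZ+\sqrt{1-\lambda}\,\sigma_vZ',
$$

*where $Z,Z'$ are standard normal but need not be jointly normal. If $\sigma_f+\sigma_g>0$, the interval*

$$
S(P_n,Q_m)\pm z_{1-\alpha/4}\big(\hat\sigma_f/\sqrt n+\hat\sigma_g/\sqrt m\big)
$$

*covers $S(P,Q)$ with asymptotic probability at least $1-\alpha$.*

*Proof.* Each linear term in (1) satisfies the central limit theorem, so the rescaled pair is tight. This gives the first assertion. The bound on $\psi$ in Proposition 2.2 and the law of large numbers show that $\hat\sigma_f,\hat\sigma_g$ are consistent. A union bound over the two linear terms gives the coverage. ∎

If $I\to0$, Pinsker's inequality makes $Z,Z'$ independent, and we recover the limits of González-Sanz and Hundrieser (2023).

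### 4.2. Matched pairs

Suppose that the pairs $(X_i,Y_i)$ are i.i.d. with finite mutual information. Then $I$ is proportional to $n$, which is the endpoint covered by Theorem 3.1. For all three quantities and every bounded cost,

$$
\sqrt n\,\big(T(P_n,Q_n)-T(P,Q)\big)\xrightarrow{w}\mathcal N\big(0,\operatorname{Var}[u(X_1)+v(Y_1)]\big).
$$

### 4.3. Euclidean costs

Combined with Proposition 2.2, a standard Donsker argument gives the following.

**Corollary 4.2.** *If $\Omega\subset\mathbb R^d$ is compact and $c,\eta$ are Hölder continuous of any positive order, then (1) holds under all couplings.*

*Proof.* The relevant kernels are finite sums of terms $h=b_1(x)b_2(y)h_0(x,y)$, with $b_1,b_2$ bounded and $h_0$ Hölder. The rows of $h$ have polynomial covering numbers in the uniform norm, as do its columns. Both classes, and their convex hulls, are therefore Donsker (van der Vaart and Wellner, 1996, Theorem 2.10.3). In particular, $N(h)^2=O_p(1/n)$.

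Moreover, $\sqrt m\,B(h)$ is the increment of the empirical process of $\mathbf Y$ between the functions $\int h(x,\cdot)\,dP_n(x)$ and $\int h(x,\cdot)\,dP(x)$. Their $L^2(Q)$ distance tends to zero in probability. Asymptotic equicontinuity gives $B(h)=o_p(n^{-1/2})$. ∎

## 5. Proof of the Lower Bounds

Throughout this section $m=n$. Step 1 constructs the coupling, and Step 2 computes its effect on the entropic cost. Steps 3 to 5 deduce the lower bounds of Section 3.

### Step 1 – Rows and columns of a sign matrix

For $M\in\mathbb N$, equip

$$
D_M=\{1,\dots,M\}\times\{\pm1\}\times\{\pm1\}^M
$$

with the uniform law. For $x=(i,\sigma,s)$ and $y=(j,\sigma',t)$, define

$$
U(x,y)=\sigma's_j,\qquad V(x,y)=\sigma t_i,\qquad H=UV.
$$

If either argument is fixed and the other is uniform, then $U,V$ are independent uniform signs.

Given $\rho\in[0,1]$, construct $X_\alpha=(i_\alpha,\sigma_\alpha,s^\alpha)$ and $Y_\beta=(j_\beta,\sigma'_\beta,t^\beta)$, for $1\le\alpha,\beta\le n$, as follows.

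- Draw all *labels* $(i_\alpha,\sigma_\alpha)$ and $(j_\beta,\sigma'_\beta)$ independently and uniformly.
- Call $\alpha$ *new* if $i_\alpha\notin\{i_1,\dots,i_{\alpha-1}\}$, and define new $\beta$ in the same way.
- For each pair of new $\alpha,\beta$, independently draw $(s^\alpha_{j_\beta},t^\beta_{i_\alpha})$ with uniform marginals and $\mathbb E[H(X_\alpha,Y_\beta)\mid\text{labels}]=-\rho$. These pairs of signs are disjoint.
- Draw all remaining signs independently and uniformly.

Let $\vartheta$ be the proportion of pairs $(\alpha,\beta)$ in which both indices are new. A bar denotes the average of a kernel over all $n^2$ pairs.

**Lemma 5.1.** *Each sample is i.i.d. uniform, and $I\le n^2\rho^2$. The variables $\bar U$, $\bar V$ and $\bar H+\rho\vartheta$ have mean zero and variance at most $n^{-2}$. Moreover, $\mathbb P(\vartheta=1)\ge1-n^2/M$. If $M\ge n$, then $\mathbb E\vartheta\ge1/4$ and $\mathbb P(\vartheta\ge1/5)\to1$.*

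*Proof.* Given the labels, the signs $s^\alpha_j$ are i.i.d. uniform, and so are the signs $t^\beta_i$. This gives the marginals. The joint density with respect to the product law is $\prod(1-\rho H(X_\alpha,Y_\beta))$, taken over new pairs. The inequality $\log(1+z)\le z$ yields $I\le n^2\rho^2$.

The terms of $\bar U$ involve only the labels and the signs $s$. They therefore have the same joint law as for independent samples, so they are centered and uncorrelated. The same applies to $\bar V$.

For $\bar H$, condition on the labels. The terms from new pairs are independent with mean $-\rho$. Suppose that $\alpha$ is not new. Then $s^\alpha_{j_\beta}$ is independent of all other signs, so the term $(\alpha,\beta)$ is centered. This sign occurs in another term only if that term is $(\alpha,\beta')$ with $j_{\beta'}=j_\beta$. The product of the two terms is then $\pm t^\beta_{i_\alpha}t^{\beta'}_{i_\alpha}$, which is centered as well. The case where $\beta$ is not new is symmetric. Thus all terms are conditionally uncorrelated.

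A union bound gives the estimate for $\mathbb P(\vartheta=1)$. If $M\ge n$, the number of new $\alpha$ has mean at least $\sum_\alpha(1-(\alpha-1)/n)\ge n/2$. Its variance is at most $n$ by bounded differences. The number of new $\beta$ is an independent copy, and the last assertions follow. ∎

### Step 2 – Effect on the entropic cost

Let $P=Q$ be the product of the uniform laws on $\prod_{\ell\ge1}D_{M_\ell}$. Write $U_\ell,V_\ell,H_\ell$ for the kernels of the $\ell$th coordinate. For summable $a_\ell\ge0$, put

$$
c=\sum_\ell a_\ell(U_\ell+V_\ell),\qquad\tau_\ell=\tanh a_\ell. \tag{10}
$$

**Proposition 5.2.** *Couple coordinate $\ell$ as in Step 1, and sample all other coordinates independently. Then $I\le n^2\rho^2$ and*

$$
\int\xi^{-1}\,d(\pi'-\pi)\ \ge\ S(P_n,Q_n)-S(P,Q)=R_S\ \ge\ \tau_\ell^2\rho\,\vartheta-Z,
$$

*where $\mathbb EZ=0$ and $\mathbb EZ^2\le K/n^2$. The function $\xi^{-1}$ is a constant multiple of $e^c$.*

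*Proof.* The kernel $\prod_k(1-\tau_kU_k)(1-\tau_kV_k)$ is a constant multiple of $e^{-c}$ and satisfies (3). Hence it equals $\xi$. The potentials are constant, so the linear terms vanish.

Write $\xi=\xi_\ell\tilde\xi$, where $\xi_\ell$ is the $\ell$th factor. Then

$$
\xi-1=-\tau_\ell U_\ell-\tau_\ell V_\ell+\tau_\ell^2H_\ell+\xi_\ell(\tilde\xi-1).
$$

The kernel $\tilde\xi-1$ is centered and involves only independently sampled coordinates. Given coordinate $\ell$, the $n^2$ values of the last term are therefore centered, uncorrelated and bounded by $K$. Lemma 5.1 gives $B(\xi)=-\tau_\ell^2\rho\vartheta+Z$, and Proposition 2.2 gives $R_S\ge-B(\xi)$. Finally,

$$
\int\xi^{-1}d\pi'=\int e^\psi\,d(P_n\otimes Q_n)\ge1+R_S,\qquad\int\xi^{-1}d\pi=1.\qquad∎
$$

The average entry of the cost matrix remains $O_p(1/n)$ under this coupling. The error is caused by the product $U_\ell V_\ell$, which appears only when the cost is exponentiated.

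### Step 3 – Proof of Theorem 3.2

Given a sequence $\ell(n)\to\infty$, set

$$
M_\ell=\max\big(\{1\}\cup\{n^3:\ell(n)\le\ell\}\big).
$$

These numbers are finite, and $M_\ell\ge n^3$ whenever $\ell\ge\ell(n)$.

*Assertion 1.* Take $a_\ell=2^{-\ell-1}$ and $\rho_n=\min(1,\sqrt{I_n}/n)$. Then $\sqrt n\rho_n\to\infty$. Choose $\ell(n)\to\infty$ so slowly that $\tau_{\ell(n)}^2\sqrt n\rho_n\to\infty$. Proposition 5.2, applied to coordinate $\ell(n)$, gives both divergences with $I\le I_n$.

To make the cost a distance, place $P$ and $Q$ on disjoint copies of the product space. Between the copies use $2+c\in[1,3]$. Within each copy use $\sum_\ell4a_\ell\mathbf 1\{x_\ell\ne x'_\ell\}$. The latter is at most $2$ and dominates the change in $c$ when one argument moves from $x$ to $x'$. The triangle inequality follows, and the resulting space is compact. Adding a constant to the cost changes neither the plans nor the error of $S$.

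*Assertion 2.* Choose $\ell(n)\to\infty$ with $\ell(n)+1\le\min(\sqrt n,I_n/n^2)$ for large $n$. In place of (10), let $c$ be the indicator of

$$
\bigcup_{\ell\ge1}\{H_\ell=H_{\ell+1}=\dots=H_{2\ell}=-1\}.
$$

Then $S(P,Q)\le\int c\,d(P\otimes Q)\le\sum_\ell2^{-\ell-1}=1/2$.

Couple each of the coordinates $\ell(n),\dots,2\ell(n)$ separately with $\rho=1$. This gives $I\le(\ell(n)+1)n^2\le I_n$. With probability at least $1-(\ell(n)+1)/n$, all indices in these coordinates are new. On this event every entry of the cost matrix equals one, so $S(P_n,Q_n)=1$. ∎

### Step 4 – Proof of Theorem 3.3(2)

Let $\delta_\ell=M_\ell^{-1/p}$, and let $w_\ell\ge0$ satisfy $\sum_\ell w_\ell\le1/2$. With $e_i$ the coordinate vectors, map the $\ell$th coordinates of the two arguments into $\mathbb R^{2M_\ell}$ by

$$
(i,\sigma,s)\mapsto w_\ell^{1/p}\,(\sigma e_i,\,-\delta_\ell s),\qquad (j,\sigma',t)\mapsto w_\ell^{1/p}\,(-\delta_\ell t,\,\sigma'e_j).
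$$

The $p$th power of the norm of each image is $2w_\ell$. Concatenation thus gives two continuous maps from the compact product space into the unit ball of $\ell_p$.

Block $\ell$ contributes

$$
w_\ell\big((1+\delta_\ell V_\ell)^p+(1+\delta_\ell U_\ell)^p+2(M_\ell-1)\delta_\ell^p\big)
$$

to $\|x-y\|_p^p$. Up to an additive constant, the cost is therefore (10), with the summable coefficients

$$
a_\ell=\tfrac12w_\ell\big((1+\delta_\ell)^p-(1-\delta_\ell)^p\big)\ge w_\ell M_\ell^{-1/p}.
$$

Potentials for the image measures pull back to solutions of (3), so Proposition 5.2 applies to the image measures. Take $\rho=1$.

For the first claim, use $M_1=n$, $w_1=1/2$, and $w_\ell=0$ for $\ell>1$. Then $\mathbb ER_S\ge\tau_1^2/4\ge n^{-2/p}/K$.

For the second, fix $M_\ell=2^\ell$ and $w_\ell=1/(4\ell^2)$, and couple coordinate $\ell=\lceil\log_2n\rceil$. Then $\tau_\ell^2\ge n^{-2/p}/(K\log^4n)$. Since $p>2$, this dominates $Z=O_p(1/n)$. ∎

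### Step 5 – Proof of the lower bound in Theorem 3.4

Let $0<w<\operatorname{wid}(c)$, and let $t$ be a corresponding level. Fix $L,M\in\mathbb N$ and choose a shattered set $\{y_{z'}\}$ indexed by $z'\in D_M^L$. For each $z\in D_M^L$, choose $x_z$ such that

$$
c(x_z,y_{z'})\ge t+w\quad\text{if }H_1(z,z')=\dots=H_L(z,z')=-1,
$$

and $c(x_z,y_{z'})\le t$ otherwise. Let $P,Q$ be the images of the uniform law under $z\mapsto x_z$ and $z'\mapsto y_{z'}$. Then

$$
S(P,Q)\le\int c\,d(P\otimes Q)\le t+2^{1-L}\|c\|_\infty.
$$

Couple all $L$ coordinates with $\rho=1$. With probability at least $1-Ln^2/M$, every entry of the cost matrix is at least $t+w$, and hence so is $S(P_n,Q_n)$. Letting $M\to\infty$ and then $L\to\infty$ gives $\mathcal E_n(c)\ge w$. ∎

## Appendix A. Omitted proofs of Section 2

*Proof of Lemma 2.1.* Define

$$
\begin{aligned}
\mathcal A_Pu&=\int\xi(x,\cdot)u(x)\,dP(x),&\qquad\eta_1&=\int(\eta\xi)(\cdot,y)\,dQ(y),\\
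\mathcal A_Qv&=\int\xi(\cdot,y)v(y)\,dQ(y),&\eta_2&=\int(\eta\xi)(x,\cdot)\,dP(x).
\end{aligned}
$$

The Markov operator $\mathcal A_Q\mathcal A_P$ preserves $P$ and has $P$-density at least $e^{-4\|c\|_\infty}$. It thus contracts oscillations by the factor $1-e^{-4\|c\|_\infty}$. Since $\eta_1-\mathcal A_Q\eta_2$ has $P$-mean zero, the series

$$
u_\eta=\sum_{k\ge0}(\mathcal A_Q\mathcal A_P)^k(\eta_1-\mathcal A_Q\eta_2)
$$

converges uniformly and is bounded by $K$. Set $v_\eta=\eta_2-\mathcal A_Pu_\eta$. Then also $u_\eta=\eta_1-\mathcal A_Qv_\eta$. These two equations say that $\zeta$ is centered. ∎

*Proof of Proposition 2.2.* Unmarked integrals and $L^2$ norms refer to $P'\otimes Q'$. Write $\psi=\varphi\oplus\gamma$ with $\int\gamma\,dQ'=0$. Then $\|\psi\|^2=\|\varphi\|^2+\|\gamma\|^2$ and $|\psi|\le8\|c\|_\infty$. For centered $h$, the definitions and Cauchy–Schwarz give

$$
\int h=B(h),\qquad\Big|\int h\psi\Big|\le N(h)\|\psi\|. \tag{11}
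$$

Since $\psi$ is additive and $\pi'$ has marginals $P',Q'$, we have $\int\xi e^\psi\psi=\int\psi$. Consequently,

$$
K^{-1}\|\psi\|^2\le\int\xi\psi(e^\psi-1)=-\int(\xi-1)\psi\le N(\xi)\|\psi\|. \tag{12}
$$

This bounds $\|\psi\|$.

By (2) and (3), the entropic cost is the sum of the integrals of its potentials, so $R_S=\int\psi$. Expanding the identity $\int\xi e^\psi=1$ gives

$$
0=B(\xi)+R_S+\int(\xi-1)\psi+\int\xi(e^\psi-1-\psi).
$$

With the equality in (12), this becomes

$$
R_S+B(\xi)=\int\xi\,(\psi e^\psi-e^\psi+1)\in[0,K\|\psi\|^2].
$$

For the plan, the marginal constraints and $\int\zeta\,d(P\otimes Q)=0$ give

$$
R_\eta=\int(\eta-u_\eta\oplus v_\eta)\,d\pi'=B(\zeta)+\int\zeta\psi+\int\zeta(e^\psi-1-\psi).
$$

By (11), the last two terms together are at most $N(\zeta)\|\psi\|+K\|\psi\|^2$ in absolute value.

For the conditional expectation, note that every bounded $b$ satisfies

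$$
\int b(y)\,r\,d\pi'=\int e^\varphi dP'\cdot\int b\,\xi(x,\cdot)\,e^\gamma\,dQ'.
$$

Since $\xi'(x,\cdot)$ is proportional to $\xi(x,\cdot)e^\gamma$, it follows that

$$
\theta'-\theta=\frac{\int\eta^xd\pi'}{\int r\,d\pi'}=\frac{L_{\eta^x}+R_{\eta^x}}{1+L_r+R_r}.
$$

Here we used $\int\eta^xd\pi=0$ and $\int r\,d\pi=1$. The denominator is at least $\inf r\ge1/K$. Therefore

$$
|R_{\eta,x}|\le|R_{\eta^x}|+K\,|L_{\eta^x}+R_{\eta^x}|\,|L_r+R_r|.
$$

All the terms $L$ and $R$ are bounded by $K$, which gives the last inequality. ∎

## Appendix B. Omitted proofs of Section 3

*Proof of Lemma 3.5.* Let $\mathbb E_0$ denote expectation for independent samples. The Donsker–Varadhan inequality states that $\mathbb EG\le I+\log\mathbb E_0e^G$ for bounded $G$. For a bounded function $F(\mathbf X,y)$, take

$$
G=\sum_jF(\mathbf X,Y_j)-m\log\int e^{F(\mathbf X,\cdot)}dQ.
$$

Then $\mathbb E_0e^G=1$. The subtracted term involves only $\mathbf X$, so its law does not depend on the coupling. By Jensen's inequality,

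$$
\mathbb E\int F\,dQ_m\le\frac Im+\log\mathbb E\int e^F\,dQ. \tag{13}
$$

If moreover $\int F(\mathbf X,\cdot)\,dQ=0$, then $\int e^{\pm F}dQ\le1+J$, where $J=\int F^2e^{|F|}dQ$. Hence $G=|\sum_jF(\mathbf X,Y_j)|-mJ$ satisfies $\mathbb E_0e^G\le2$, and

$$
\mathbb E\Big|\int F\,dQ_m\Big|\le\frac{I+1}m+\mathbb E\int F^2e^{|F|}\,dQ. \tag{14}
$$

Put $W(y)=n^{-1/2}\sum_ih(X_i,y)$. Hoeffding's lemma gives $\mathbb Ee^{sW(y)}\le e^{s^2/2}$ for all $s$, and therefore $\mathbb Ee^{W(y)^2/4}\le\sqrt2$. Taking $F=W^2/4$ in (13) yields

$$
\frac1n\,\mathbb E\int W^2dQ_m\le\frac{4I}{nm}+\frac2n.
$$

Adding the symmetric estimate proves (4).

For (5), take $F=tW$ in (14). We have $\int W\,dQ_m=\sqrt n\,B(h)$ and $\mathbb E\int W^2dQ=\|h\|_2^2$. Cauchy–Schwarz gives

$$
\mathbb E\int W^2e^{t|W|}dQ\le\kappa(t)\|h\|_2,\qquad\text{where }\kappa(t)^2=\sqrt2\,\sup_{z\ge0}z^2e^{2tz-z^2/4}.
$$

For (6), let $\Lambda(y)=\log\int e^{t|h(\cdot,y)|}dP$ and take $F=t\sum_i|h(X_i,y)|-n\Lambda(y)$ in (13). The logarithm in (13) vanishes, and $\mathbb E\int\Lambda\,dQ_m=\int\Lambda\,dQ\le e^t\|h\|_2$. Divide by $tn$. ∎

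*Proof of Lemma 3.6.* For $p\le2$, Schoenberg (1938) gives a map $\Phi$ into Hilbert space with $\Phi(0)=0$ and $\|\Phi(x)-\Phi(y)\|^2=\|x-y\|_p^p$. Its range is separable, so we may take the space to be $\ell_2$. Set $\Psi=-\Phi$.

Let $p>2$. For nonzero real $s,t$, define the symmetric function

$$
G(s,t)=\frac{|s-t|^p-|s|^p-|t|^p}{|s|^{p-1}|t|+|s||t|^{p-1}}.
$$

For $\pm st>0$, it equals $G_\pm(\log|t|-\log|s|)$, where

$$
G_\pm(z)=\frac{|1\mp e^z|^p-1-e^{pz}}{e^z+e^{(p-1)z}}.
$$

The functions $G_\pm$ are even and $C^1$. Divide the numerator and denominator by $e^z$. As $z\to-\infty$, both $G_\pm(z)\pm p$ and $G'_\pm(z)$ are then seen to be $O(e^z+e^{(p-2)z})$.

Thus $G_\pm\pm p$ and its derivative are square integrable. Its Fourier transform is integrable, by Plancherel and Cauchy–Schwarz. It follows that $G_\pm(z)=\int\cos(\omega z)\,d\nu_\pm(\omega)$ for finite signed measures $\nu_\pm$, where an atom at zero accounts for the constant.

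Expand the cosine of a difference, and write each indicator $\mathbf 1\{\pm st>0\}$ as a sum of two products. This gives

$$
G(s,t)=\int\chi_\omega(s)\,\tilde\chi_\omega(t)\,d\nu_0(\omega).
$$

Here $\nu_0$ is a finite positive measure on finitely many copies of $\mathbb R$, and $\chi_\omega,\tilde\chi_\omega$ are bounded by one and continuous away from zero. Give them the value zero at zero. With $\nu=\mu\otimes\nu_0$, define pointwise

$$
\Phi(x)=|x|^{p-1}\chi_\omega(x),\qquad\Psi(y)=|y|\,\tilde\chi_\omega(y).
$$

These maps are bounded on $\Omega$, with values in $L^{q'}(\nu)$ and $L^q(\nu)$. They are continuous by dominated convergence along subsequences. Their pairing is $\int|x|^{p-1}|y|\,G(x,y)\,d\mu$, and the asserted identity follows from the definition and symmetry of $G$. ∎

*Proof of Lemma 3.7.* We use the quasi-polynomial Sauer–Shelah lemma of Alon et al. (2021). Suppose that a family of partially defined $\{0,1\}$-valued functions on $d\ge2$ points shatters no set larger than $k$. Then there is a family of at most $\exp(C_k\log^2d)$ total functions containing an extension of each member.

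On a bounded interval, $\Theta$ is a uniform limit of functions of the form $\text{const}+\sum_l\theta_l\mathbf 1\{\cdot>t_l\}$, with finitely many coefficients $\theta_l\ge0$. A constant contributes a multiple of $\sum_j\varepsilon_j$, which has mean zero. It therefore suffices to treat $\Theta=\mathbf 1\{\cdot>t\}$.

Associate to $F\in\mathcal F$ the partial function on $\{1,\dots,d\}$ that equals one where $F(y_j)\ge t+w$ and zero where $F(y_j)\le t$. Since $w>\operatorname{wid}(\mathcal F)$, the shattered sets have bounded size, independently of $d$ and of the points. Hence there is a family $\mathcal S$ of subsets, with $\log|\mathcal S|=O(\log^2d)$, such that each $F$ has some $A\in\mathcal S$ with

$$
\{j:F(y_j)\ge t+w\}\subset A\subset\{j:F(y_j)>t\}.
$$

The difference of the two sums in the lemma is at most $\sum_{j\in A}\varepsilon_j$. Finally,

$$
\mathbb E\max_{A\in\mathcal S}\sum_{j\in A}\varepsilon_j\le\sqrt{2d\log|\mathcal S|}=o(d).\qquad∎
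$$
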